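\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ox}{\overline{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Prox}{\mathrm{Prox}}

\title{Radial Truncation: a Short Proof of Linear Convergence of the
Proximal Point Algorithm under Strong Star Quasiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Khanh and Lara proved that the proximal point algorithm converges linearly for
lower semicontinuous strongly star quasiconvex functions on closed star-shaped
sets. We give a shorter, self-contained proof. A two-line computation shows that
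projecting onto an explicit ball around the minimizer lowers the proximal
objective. This fact gives at once the existence of the iterates, the stopping
criterion and the linear rate. No optimality condition, passage to the limit or
coercivity argument is needed. The contraction factor obtained is the best
possible, and the same computation covers approximate solutions of the
subproblems.

\medskip

\noindent{\small \emph{Keywords}: Nonconvex optimization; Proximal point
methods; Linear convergence; Star quasiconvexity; Truncation}

\medskip

\noindent {\bf AMS subject classifications:} 90C26; 90C30; 65K05
\end{abstract}

\section{Introduction}

Let $K \subseteq \R^{n}$ be a closed set and
$h: \R^{n} \rightarrow \R \cup \{+\infty\}$ be a lower semicontinuous (lsc
henceforth) function which is finite on $K$. We consider the problem
\begin{equation}\label{P}
 \min_{x \in K} \, h(x). \tag{P}
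\end{equation}
The proximal point algorithm (PPA henceforth) \cite{M,R} approaches \eqref{P} by
repeatedly minimizing $h$ plus a multiple of the squared distance to the current
iterate. Its linear convergence is classical for strongly convex problems, and
it has been studied for several larger classes.

For strongly quasiconvex functions on convex sets, convergence is due to Lara
\cite{L}. Pischke \cite{Pi} gave an elementary and quantitative proof, which is
valid in Hadamard spaces.

For strongly quasar-convex functions on convex sets, a linear rate was obtained
by de Brito, Lara and Liu \cite{BLL}.

For strongly star quasiconvex functions, which include both previous classes,
Khanh and Lara \cite[Theorem 36]{KL} proved linear convergence when $K$ is only
star-shaped at the minimizer. This theorem, the main convergence result of
\cite{KL}, is our subject. If $\gamma > 0$ is the modulus of $h$ and the proximal
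parameters are at least $\beta' > 0$, it says that the iterates form a minimizing
sequence and that their squared distance to the solution contracts by the factor
$1/(1+\beta'\gamma)$ at each step.

For strongly star monotone operators, Brito, Lara and Yuan \cite{BLY} have since
obtained linear rates for an inexact PPA. Their application to minimization
\cite[Remark 5.9]{BLY} goes through the Clarke subdifferential (see also
\cite{KL2}) and is stated for locally Lipschitz functions on $\R^{n}$.

The proofs in \cite{BLL,KL,Pi} follow the pattern of the convex case. One shows
that a proximal point exists, derives a variational inequality which it
satisfies, and converts that inequality into an estimate for distances. Since
the desired estimate only says that the proximal points lie in a certain ball,
one may ask:

\medskip

{\it
\centerline{Can one see directly that no point outside this ball}
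\centerline{solves the proximal subproblem?}
}

\medskip

{\bf Our Contribution:}
We show that every feasible point outside the ball is strictly worse than its
projection onto the ball (Proposition \ref{trunc}). The whole of
\cite[Theorem 36]{KL} follows in a few lines, under the same assumptions and
with the optimal factor $1/(1+\beta'\gamma/2)^{2}$ for the squared distances
(Theorem \ref{main}). The only outside facts used are the Cauchy--Schwarz
inequality and the Weierstrass theorem. As the comparison holds at every
feasible point outside the ball, it also applies to inexact steps (Corollary
\ref{inexact}).

Three ingredients are borrowed. Comparing a proximal point with points on the
segment joining it to the minimizer is the starting point of \cite{BLL,KL,Pi}.
Locating minimizers by projecting competitors onto a convex set is the
truncation method for maximum principles in the calculus of variations, commonly
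associated with Stampacchia (see, for instance, \cite{DKS}). Finally, our bound
for the function values comes from a standard comparison, used in the proof of
\cite[Theorem 15]{Pi}. What we add is the truncation inequality \eqref{key},
which takes the place of the intermediate results in the earlier proofs.

\medskip

Section \ref{sec:02} fixes the definitions. Section \ref{sec:03} contains the
truncation inequality. In Section \ref{sec:04}, we deduce the convergence theorem
and compare the argument with the earlier ones. Section \ref{sec:05} concludes.

\section{Preliminaries}\label{sec:02}

We use the Euclidean inner product $\langle \cdot,\cdot \rangle$ and norm
$\norm{\cdot}$, and we write $\mathbb{B}(x,r)$ for the closed ball with center
$x$ and radius $r \geq 0$. A set $K$ is star-shaped at $\ox \in K$ when it
contains the segment $[\ox,y]$ for each $y \in K$. For $\beta > 0$ and
$z \in \R^{n}$, the set of proximal points of $z$ is
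\[
 \Prox_{\beta h}(K,z) := \mathrm{argmin}_{y \in K}
 \left\{ h(y) + \frac{1}{2\beta} \norm{y-z}^{2} \right\}.
\]

\begin{definition} {\rm (see \cite[Definition 4 and Remark 13]{KL})}
 Let $K$ be star-shaped at $\ox \in \mathrm{argmin}_{K}\,h$. We call $h$ strongly
 star quasiconvex on $K$ with modulus $\gamma > 0$ if
 \begin{equation}\label{ssq}
  h(\lambda \ox + (1-\lambda) y) \leq h(y) - \lambda (1-\lambda) \frac{\gamma}{2}
  \norm{y-\ox}^{2}, ~ \forall ~ y \in K, ~ \forall ~ \lambda \in [0,1].
 \end{equation}
\end{definition}

Our standing assumption is that of \cite[Theorem 36]{KL}:
\begin{itemize}
 \item[$(A)$] $K \subseteq \R^{n}$ is closed, $h$ is lsc and finite on $K$, $K$
 is star-shaped at $\ox \in \mathrm{argmin}_{K}\,h$, and \eqref{ssq} holds with
 $\gamma > 0$.
\end{itemize}

As in \cite{HL,KL}, it is convenient to write \eqref{ssq} in terms of lengths.
Let $y = \ox + su \in K$ with $\norm{u}=1$, and let $0 \leq r < s$. Then
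$\ox + ru \in K$, and \eqref{ssq} with $\lambda = 1 - r/s$ reads
\begin{equation}\label{radial}
 h(\ox + su) - h(\ox + ru) \geq \frac{\gamma}{2}\, r (s-r).
\end{equation}

\section{Radial Truncation and the Proximity Operator}\label{sec:03}

The next result is the core of the proof.

\begin{proposition}\label{trunc} {\bf (Truncation lowers the proximal objective)}
 Suppose that $(A)$ holds. Given $\beta > 0$ and $z \in \R^{n}$, set
 \[
  F(y) := 2\beta h(y) + \norm{y-z}^{2}, \qquad
  r := \frac{2 \norm{z-\ox}}{2+\beta\gamma}.
 \]
 If $\ox + su \in K$ with $\norm{u}=1$ and $s > r$, then
 \begin{equation}\label{key}
  F(\ox + su) - F(\ox + ru) \geq (s-r)^{2}.
 \end{equation}
 As a consequence,
 \begin{equation}\label{ball}
  \emptyset \neq \Prox_{\beta h}(K,z) \subseteq \mathbb{B}(\ox,r).
 \end{equation}
\end{proposition}

\begin{proof}
 Using \eqref{radial} and expanding the squared norms,
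 \begin{align*}
  F(\ox + su) - F(\ox + ru)
  & \geq \beta\gamma\, r(s-r) + s^{2} - r^{2} - 2(s-r) \langle u, z-\ox \rangle \\
  & = (s-r)^{2} + (s-r) \big[ (2+\beta\gamma) r - 2 \langle u, z-\ox \rangle \big].
 \end{align*}
 The bracket is nonnegative by the Cauchy--Schwarz inequality and the choice of
 $r$. This proves \eqref{key}.

 Thus, each point of $K$ outside $\mathbb{B}(\ox,r)$ has a strictly larger value
 of $F$ than some point of $K \cap \mathbb{B}(\ox,r)$. Hence,
 $\Prox_{\beta h}(K,z)$ is the set of minimizers of the lsc function $F$ on the
 nonempty compact set $K \cap \mathbb{B}(\ox,r)$, and \eqref{ball} follows.
\end{proof}

\section{Linear Convergence of the PPA}\label{sec:04}

The method under study is the following.

\begin{algorithm}[H]
\caption{PPA on a star-shaped set}\label{ppa}
\begin{description}
 \item[Step 0.] Choose $x^{0} \in K$ and positive parameters
 $\{\beta_{k}\}_{k \geq 0}$. Set $k=0$.

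 \item[Step 1.] Choose any $x^{k+1} \in \Prox_{\beta_{k} h}(K,x^{k})$.

 \item[Step 2.] Stop if $x^{k+1} = x^{k}$. If not, increase $k$ by one and return
 to Step 1.
\end{description}
\end{algorithm}

If the algorithm stops, we continue the sequence as a constant one.

\begin{theorem}\label{main} {\bf (Linear convergence on star-shaped sets)}
 Suppose that $(A)$ holds and that $\beta_{k} \geq \beta' > 0$ for all
 $k \geq 0$. Set $q := 2/(2+\beta'\gamma) \in \, ]0,1[$. Then:
 \begin{itemize}
  \item[$(a)$] Algorithm \ref{ppa} is well defined and
  $\norm{x^{k+1}-\ox} \leq q \norm{x^{k}-\ox}$ for all $k \geq 0$. In particular,
  \begin{equation}\label{KLrate}
   \norm{x^{k+1}-\ox}^{2} \leq \frac{1}{1+\beta'\gamma} \norm{x^{k}-\ox}^{2}.
  \end{equation}

  \item[$(b)$] $\ox$ is the only solution of \eqref{P}, and the algorithm can stop
  only at $\ox$.

  \item[$(c)$] The values $h(x^{k})$ decrease, strictly until the algorithm stops,
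  and
  \[
   0 \leq h(x^{k+1}) - h(\ox) \leq \frac{q^{2k}}{2\beta'} \norm{x^{0}-\ox}^{2},
   ~ \forall ~ k \geq 0.
  \]
  In particular, $\{x^{k}\}_{k}$ is a minimizing sequence for \eqref{P}.
 \end{itemize}
\end{theorem}

\begin{proof}
 $(a)$: This is \eqref{ball} with $z = x^{k}$ and $\beta = \beta_{k} \geq \beta'$.
 For \eqref{KLrate}, note that
 $q^{-2} = (1+\beta'\gamma/2)^{2} > 1+\beta'\gamma$.

 $(b)$: If $x$ solves \eqref{P}, or if the algorithm stops at $x$, then
 $x \in \Prox_{\beta_{k} h}(K,x)$ for some $k$. By \eqref{ball},
 $\norm{x-\ox} \leq q \norm{x-\ox}$, so $x = \ox$.

 $(c)$: Since $x^{k}$ and $\ox$ are feasible for the subproblem in Step 1,
 \[
  h(x^{k+1}) + \frac{\norm{x^{k+1}-x^{k}}^{2}}{2\beta_{k}} \leq
  \min \left\{ h(x^{k}), \; h(\ox) + \frac{\norm{x^{k}-\ox}^{2}}{2\beta_{k}} \right\}.
 \]
 The first bound gives the decrease. The second one and $(a)$ give the estimate.
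\end{proof}

The proof of \cite[Theorem 36]{KL} is now complete. The rest of this section
discusses its sharpness and scope.

\begin{example}\label{sharp} {\bf (The factor $q$ is optimal)}
 Let $K = \R^{n}$, $h(x) = \frac{\gamma}{4} \norm{x}^{2}$ and $\ox = 0$. Then $(A)$
 holds, because for $\lambda \in [0,1]$,
 \[
  h(y) - h((1-\lambda) y) = \lambda (2-\lambda) \frac{\gamma}{4} \norm{y}^{2}
  \geq \lambda (1-\lambda) \frac{\gamma}{2} \norm{y}^{2}.
 \]
 With $\beta_{k} = \beta'$ for all $k$, Step 1 gives $x^{k+1} = q x^{k}$. Hence,
 $q$ cannot be lowered. Since $q > 1/(1+\beta'\gamma)$, the example also shows
 that the rate $1/(1+\beta'\gamma)$ stated in \cite[Theorem 36]{KL} has to be read
 for squared distances. This is the form \eqref{KLrate} in which it is proved
 there.
\end{example}

No minimality was used in \eqref{key}, so approximate steps need no new
computation.

\begin{corollary}\label{inexact} {\bf (Inexact steps)}
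 Under the assumptions of Theorem \ref{main}, let $\{x^{k}\}_{k} \subseteq K$ and
 $\varepsilon_{k} \geq 0$ satisfy
 \[
  F_{k}(x^{k+1}) \leq \inf_{K} F_{k} + \varepsilon_{k}^{2}, \quad \text{where} \quad
  F_{k}(y) := 2\beta_{k} h(y) + \norm{y-x^{k}}^{2}.
 \]
 Then, for all $k \geq 0$,
 \[
  \norm{x^{k+1}-\ox} \leq q \norm{x^{k}-\ox} + \varepsilon_{k}, \qquad
  h(x^{k+1}) - h(\ox) \leq \frac{\norm{x^{k}-\ox}^{2} + \varepsilon_{k}^{2}}{2\beta'}.
 \]
 If $\varepsilon_{k} \rightarrow 0$, then $x^{k} \rightarrow \ox$ and
 $h(x^{k}) \rightarrow h(\ox)$.
\end{corollary}

\begin{proof}
 Take $z = x^{k}$ and $\beta = \beta_{k}$ in Proposition \ref{trunc}, and let
 $s := \norm{x^{k+1}-\ox}$. If $s > r$, then \eqref{key} gives
 $(s-r)^{2} \leq \varepsilon_{k}^{2}$. So $s \leq r + \varepsilon_{k}$ in all cases,
 which yields the first estimate. The second follows from
 $F_{k}(x^{k+1}) \leq F_{k}(\ox) + \varepsilon_{k}^{2}$. If
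 $\varepsilon_{k} \rightarrow 0$, the first estimate shows that
 $\ell := \limsup_{k} \norm{x^{k}-\ox}$ is finite and satisfies $\ell \leq q\ell$.
 Thus $\ell = 0$, and the values converge by the second estimate.
\end{proof}

We finish by comparing the two proofs.

\begin{remark}
 \begin{itemize}
  \item[$(a)$] The proof in \cite{KL} has three separate parts.
  \begin{itemize}
   \item[$(i)$] Existence of the iterates is deduced from $2$-supercoercivity. This
   rests on quadratic growth, and in turn on an integrated form of \eqref{ssq}
   taken from \cite[Theorem 4]{HL} (see \cite[Corollary 16, Propositions 17
   and 18]{KL}).

   \item[$(ii)$] The stopping criterion is deduced from a description of the fixed
   points of the proximity operator \cite[Proposition 25]{KL}.

   \item[$(iii)$] The rate is deduced, by expanding $\norm{x^{k+1}-\ox}^{2}$, from
   the variational inequality
   \begin{equation}\label{VI}
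    \frac{\beta\gamma}{2} \norm{p-\ox}^{2} \leq \langle p-z, \ox-p \rangle,
    ~ \forall ~ p \in \Prox_{\beta h}(K,z).
   \end{equation}
   Its proof \cite[Proposition 26]{KL} uses a one-parameter family of competitors,
   two quadratic identities and a passage to the limit.
  \end{itemize}
  Part $(i)$ can be shortened to the coercivity argument of
  \cite[Corollary 13]{BLL}, and part $(ii)$ can be deduced from the rate. Even
  then, that coercivity argument and all of $(iii)$ remain. Proposition
  \ref{trunc} replaces both by a comparison with one explicit point.

  \item[$(b)$] Nothing is lost by bypassing \eqref{VI}. The computation proving
  \eqref{key} only needs $r \geq 0$ and
  $(2+\beta\gamma) r \geq 2 \langle u, z-\ox \rangle$. Taking the least such $r$,
  we see that a proximal point $p = \ox + su$ with $s > 0$ satisfies
  $(2+\beta\gamma) s \leq 2 \langle u, z-\ox \rangle$. Multiplied by $s/2$, this is
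  \eqref{VI}.

  \item[$(c)$] The factor $q$ is not stated in \cite{KL}, but it can also be
  extracted from \eqref{VI} by the Cauchy--Schwarz inequality. It is the familiar
  contraction factor for the resolvent of a strongly monotone operator with
  modulus $\gamma/2$ (see \cite{R}). The gain here lies in the shorter route to it.

  \item[$(d)$] In \cite{KL}, the minimizing property is inferred from the
  convergence of the iterates and the decrease of the values. For a function which
  is only lsc, these two facts are not enough. Indeed, add $1$ to the function in
  Example \ref{sharp} at every $x \neq 0$. Then $(A)$ still holds, and along the
  sequence $\{q^{k} x^{0}\}_{k}$ with $x^{0} \neq 0$ the values decrease to $1$,
  whereas the minimum is $0$. The comparison with $\ox$ in the proof of Theorem
  \ref{main}$(c)$ shows that the PPA cannot generate such a sequence. It also gives
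  a linear rate for the values, which is not provided in \cite{KL} (see
  \cite[Remark 38$(c)$]{KL}).
 \end{itemize}
\end{remark}

\section{Conclusions and Future Work}\label{sec:05}

Linear convergence of the PPA for strongly star quasiconvex functions on
star-shaped sets reduces to the truncation inequality \eqref{key}. Closedness,
lower semicontinuity and finite dimension serve only to ensure that the
subproblems have exact solutions. Hence, \eqref{key} and Corollary \ref{inexact}
hold without them, with the same proofs, in any real inner product space. It
would be interesting to know whether a similar truncation is available for
Bregman proximal steps or for splitting methods.

\end{document}
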